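\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newcommand{\wl}{w^{(\lambda)}}
\newcommand{\wmax}{w_{\max}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}

\title{A Short Runtime Analysis of MOEA/D for\\ Multi-Objective Minimum Weight Base Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Do, Neumann, Neumann and Sutton showed that MOEA/D, given one suitable trade-off per extreme point, finds all extreme points of a multi-objective minimum weight base instance in expected time that is polynomial for each fixed number of objectives. We give a short proof. One inequality, derived in a few lines from the augmentation axiom, yields both the progress of the algorithm and the bounds on the number of extreme points, and one potential covers the whole run. For a matroid with $m$ elements and rank $0<n<m$, $k$ objectives with positive integer weights at most $\wmax$, and any minimal sufficient trade-off set, the expected number of search points is $O(m^{2k}\log((m-n)\wmax))$. For each fixed $k$, we also obtain their bound on the time to solve an arbitrary finite set of rational scalarizations.
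\end{abstract}

\section{Introduction}
Evolutionary algorithms are a common choice for problems with conflicting objectives, because a population can hold many compromises at once. MOEA/D \cite{ZL} organizes its population by assigning each part to a single-objective subproblem. Its runtime theory continues to grow \cite{DKW,DEKK}, but guarantees for evolutionary multi-objective algorithms on classical combinatorial problems remain few. For bi-objective minimum spanning trees, GSEMO and NSGA-II find the extreme points in expected pseudo-polynomial time \cite{Neu,Cerf}, and more is known when the weights take few distinct values \cite{TSN}.

Do, Neumann, Neumann and Sutton \cite{DNNS} analyzed MOEA/D on matroids with $m$ elements, rank $0<n<m$, and $k$ objectives with positive integer weights at most $\wmax$. Their main theorem \cite[Theorem~3]{DNNS}, written for trade-offs between two objectives, says that the subproblems given by a set $\Lambda$ of rational trade-offs are solved within
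\begin{equation}\label{eq:target}
O\Bigl(|\Lambda|m\log n+\sum_{\lambda\in\Lambda}m^2\bigl(\log(m-n)+\log\wmax+\log d_\lambda\bigr)\Bigr)
\end{equation}
expected search points, where $d_\lambda$ is the denominator of $\lambda$. They conclude that, for suitable $\Lambda$, all extreme points are found in expected time polynomial for each fixed $k$ \cite[Corollaries~4 and~5]{DNNS}.

Their proof imports two results of Reichel and Skutella \cite{RS}, who extended the spanning tree analysis of Neumann and Wegener \cite{NW}. One bounds an initial phase. The other supplies good 1-bit and 2-bit flips, and rests on an exchange bijection between bases \cite{Bru}. The run is then analyzed according to which kind of flip prevails. Extreme points are counted by following the Greedy algorithm through adjacent transpositions, and trade-offs with small denominators are built from facet normals. The shortest route we know in the literature replaces the case analysis by multiplicative drift, as done for spanning trees by Doerr, Johannsen and Winzen \cite{DJW} and Cerf et al.\ \cite{Cerf}. That route still needs the bijection, the preliminary phases and the specially constructed trade-offs.

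In this paper, we give a proof that needs none of these. Its core is Lemma~\ref{lem:repair}: if each element of a spanning set is deleted on its own and the set is repaired as cheaply as possible, then all the repairs together cost no more than any base. This treats 1-bit and 2-bit flips together, and it also replaces the study of Greedy. The initial phase becomes one line of the potential, and Cramer's rule makes the denominators irrelevant. Beyond the matroid axioms and elementary facts about polyhedra, we use only the classical bound on the number of cells of a hyperplane arrangement.

Corollary~\ref{cor:sum} proves \eqref{eq:target} for two objectives and for every other fixed $k$. It includes the search points that solved subproblems produce while waiting for the others, which the summation in \cite{DNNS} leaves out. Corollary~\ref{cor:extreme} proves the bounds for finding all extreme points, with constants independent of $k$ and for every minimal sufficient trade-off set. We do not revisit the further results of \cite{DNNS}, such as the enumeration of non-extreme points.

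Several of our tools are borrowed. The statement of Lemma~\ref{lem:repair} is in substance \cite[Proposition~9]{RS}; our direct proof uses the comparison of weights threshold by threshold that goes back to Gale and Edmonds \cite{Gale,Edm}. We use multiplicative drift \cite{DJW} in the form given by Doerr and Goldberg \cite{DG}, and we add up potentials as in \cite{Cerf}. Replacing weights by small equivalent ones is an idea from \cite{FT,RS09}. The counting arguments are credited where they appear.

\section{Preliminaries \& Problem}
We recall the few notions that we need; see \cite{Oxl} for background.

\begin{definition}
A \emph{matroid} on a finite set $E$ is a non-empty family of \emph{independent} subsets of $E$ that is closed under taking subsets and allows \emph{augmentation}: if $I$ and $J$ are independent and $|I|<|J|$, then $I+b$ is independent for some $b\in J\setminus I$. The \emph{rank} $r(x)$ of $x\subseteq E$ is the largest size of an independent subset of $x$. A set of rank $r(E)$ is \emph{spanning}, and an independent spanning set is a \emph{base}.
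\end{definition}

Let $m:=|E|$ and $n:=r(E)$. As in \cite{DNNS}, we assume $0<n<m$, since otherwise there is only one base. We identify subsets of $E$ with bit strings, and write $c(x):=\sum_{u\in x}c(u)$ for $c:E\to\R$.

An instance consists of a matroid and a matrix $w$ of positive integers with one row for each of the $k$ objectives and one column for each element. The \emph{image} of $x$ is $wx\in\R^k$, and it is to be minimized over the bases. Let $\wmax$ be the largest entry of $w$, and put
\[
W:=(m-n)\wmax .
\]
A \emph{trade-off} is a point of $U:=\{\lambda\in\R^k_{\ge0}:\sum_i\lambda_i=1\}$. It defines the scalarized weight $\wl:=\lambda^\top w$, whose entries lie in $[1,\wmax]$. Its \emph{denominator} $d_\lambda$ is the least positive integer for which $d_\lambda\lambda$ is integral, or $\infty$ if there is none. Inside $O(\cdot)$, logarithms are taken to be at least $1$; without this usual convention, \eqref{eq:target} could vanish.

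\begin{definition}
A trade-off $\lambda$ \emph{exposes} $p\in\R^k$ if every base minimizing $\wl$ has image $p$. The points exposed by some trade-off are the \emph{extreme points}. A set of trade-offs is \emph{sufficient} if each extreme point is exposed by one of them. A set of bases is \emph{sufficient} if each extreme point is the image of one of them.
\end{definition}

A trade-off exposes at most one point, so a minimal sufficient trade-off set has exactly one member per extreme point. Extreme points matter because of the following guarantee from \cite[Theorem~1]{DNNS}, whose argument we include for completeness.

\begin{observation}\label{obs:approx}
A sufficient set of bases is a \emph{$k$-approximation}: for each base $y$, it contains a base $x$ with $wx\le k\,wy$ in every coordinate.
\end{observation}
\begin{proof}
The trade-offs that give distinct values to distinct images of bases are dense in $U$, and each exposes a point. There are finitely many images, so by continuity every $\lambda\in U$ attains its minimum over the images of bases at an extreme point $p$. Taking $\lambda_i$ proportional to $1/(wy)_i$ gives $\sum_i p_i/(wy)_i\le k$, and hence $p\le k\,wy$.
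\end{proof}

\section{Properties of spanning sets and extreme points}
For a spanning set $x$, let $\Gamma(x)$ consist of the spanning sets obtained from $x$ by deleting one element and adding at most one other. Together, these moves gain at least the whole gap between $x$ and any base.

\begin{lemma}\label{lem:repair}
For every $c:E\to\R_{\ge0}$, every spanning set $x$ and every base $z$,
\[
\sum_{y\in\Gamma(x)}\max\{c(x)-c(y),0\}\ \ge\ c(x)-c(z).
\]
\end{lemma}
\begin{proof}
For $u\in x$, let the repair cost $\rho(u)$ be $0$ if $x-u$ is spanning, and otherwise the least $c(b)$ such that $x-u+b$ is spanning, where $b=u$ is allowed. Each $u$ with $\rho(u)<c(u)$ gives its own member of $\Gamma(x)$, which gains $c(u)-\rho(u)$. So it suffices to show $\sum_{u\in x}\rho(u)\le c(z)$.

Fix $t\ge0$, and augment $L:=\{b\in z:c(b)\le t\}$ to a base $L\cup A$ with $A\subseteq x\setminus L$. Let $u\in x\setminus A$. The set $x-u$ contains an independent set of size $n-1$, which some element of $L\cup A$ augments to a base. That element lies in $x-u$ or in $L$, so $\rho(u)\le t$. Therefore
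\[
|\{u\in x:\rho(u)>t\}|\ \le\ |A|\ =\ |\{b\in z:c(b)>t\}|,
\]
and integrating over $t\ge0$ finishes the proof.
\end{proof}

When $x$ is a base, $\Gamma(x)$ consists of the bases one swap away. The lemma thus contains the familiar \emph{swap test}: a base is optimal if and only if no swap improves it.

This test is enough to count extreme points. The cell argument below appears in \cite{Sei,DNNS,HR}, and the count of short and long swaps follows \cite[Theorem~2]{DNNS}. A bound of that type goes back to Gusfield \cite{Gus}; see \cite{Dey} for a stronger one, and \cite{BFR} for the sweep as an algorithm.

\begin{lemma}\label{lem:count}
There are at most $(m^2/2)^{k-1}$ extreme points. For $k=2$, there are at most $2mh+1$, where $h:=\sqrt{\min\{n,m-n\}}$.
\end{lemma}
\begin{proof}
The equations $\wl(u)=\wl(v)$, for elements with different columns in $w$, define at most $M:=\binom m2$ hyperplanes in the $(k-1)$-dimensional affine hull of $U$. Any $M$ hyperplanes in this dimension leave at most $\sum_{i<k}\binom Mi$ open cells \cite{Zas}, and this sum is at most $(M+1)^{k-1}\le(m^2/2)^{k-1}$. Exposing a given point is an open condition in $U$, so each extreme point is exposed from within a cell. All trade-offs in one cell order the elements alike, so by the swap test they have the same optimal bases. Different extreme points therefore need different cells.

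For $k=2$, let $c_\theta:=(1-\theta)w_1+\theta w_2$, where $w_1,w_2$ are the rows of $w$. Label the elements $1,\dots,m$ by non-increasing slope $w_2(u)-w_1(u)$. Start with an optimal base at $\theta=0$ and raise $\theta$ towards $1$. If the current base is optimal at $\theta<1$ but not just after, some swap of an element $u$ for an element $v$ improves it just after $\theta$. Then $c_\theta(u)=c_\theta(v)$ and $v$ has strictly smaller slope, so $v>u$. Perform this swap, which preserves optimality at $\theta$, and continue.

Each swap raises the label sum of the base by $v-u$, and this sum can rise by at most $n(m-n)\le mh^2$ in total. So the sweep reaches $\theta=1$, and at most $mh$ swaps have $v-u>h$. At most $mh$ pairs have $0<v-u\le h$, and each can be swapped at only one value of $\theta$, since lines of different slopes meet once. Thus swaps occur at no more than $2mh$ values of $\theta$. These cut $[0,1]$ into at most $2mh+1$ closed intervals, each having a base that is optimal throughout. Every extreme point is the image of one of these bases.
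\end{proof}

\section{MOEA/D with weight scalarization}
\subsection{Description}
We analyze Algorithm~3 of \cite{DNNS} without change. It uses the penalized objectives
\[
g(x):=m\wmax(n-r(x))\mathbf 1+wx,\qquad
f_\lambda(x):=\lambda^\top g(x)=m\wmax(n-r(x))+\wl(x).
\]
The input includes a finite set $\Lambda\subseteq U$ and a neighborhood size $N\ge1$. Each $\lambda\in\Lambda$ has a neighborhood $B_\lambda$ consisting of the $N$ members of $\Lambda$ closest to it, itself included. It also has a population $P_\lambda$, initially one random bit string. An archive $S$ starts empty. One \emph{generation} performs the following steps for each $\lambda\in\Lambda$ in turn.
\begin{enumerate}
\item Choose $x\in P_\lambda$ uniformly, and create a search point $y$ by flipping each bit of $x$ independently with probability $1/m$.
\item For each $l\in B_\lambda$, compare $y$ with the members of $P_l$ under $f_l$. If it is better, replace $P_l$ by $\{y\}$. If it ties, add it to $P_l$ and keep one solution per image.
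\item Add $y$ to $S$, and retain representatives of the non-dominated values of $g$ on $S$.
\end{enumerate}
The members of $P_\lambda$ always share one value of $f_\lambda$, which never increases. After the turn of $\lambda$, this value is $\min\{f_\lambda(x),f_\lambda(y)\}$. Any prescribed flip of exactly $i\in\{1,2\}$ bits has probability $m^{-i}(1-1/m)^{m-i}\ge1/(\e m^i)$. We call $\lambda$ \emph{solved} once $P_\lambda$ consists of bases minimizing $\wl$.

\subsection{Expected time to minimize scalarized weights}
All upper bounds below hold for every $N\ge1$ and all initial bit strings. We first choose a scale on which to measure progress. Put
\[
G_\lambda:=\min\{d_\lambda W,\ (kW)^k\}.
\]

\begin{lemma}\label{lem:scale}
For each $\lambda\in U$, there is $c:E\to\R_{\ge0}$ that orders the spanning sets as $\wl$ does, ties included, and whose positive differences on spanning sets lie in $[1,G_\lambda]$.
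\end{lemma}
\begin{proof}
A spanning set omits at most $m-n$ elements. For spanning $x$ and $y$, the vector $wx-wy$ therefore lies in $V:=\{-W,\dots,W\}^k$. Let $Q$ be the polyhedron of all $\mu\in\R^k$ such that, for every $v\in V$,
\[
\mu^\top v\ge1\ \text{ if }\lambda^\top v>0,\qquad \mu^\top v=0\ \text{ if }\lambda^\top v=0 .
\]
It contains all large multiples of $\lambda$, and it lies in $\R^k_{\ge0}$ because $V$ contains the unit vectors. For any $\mu\in Q$, the weight $c:=\mu^\top w$ gives the required order, with positive differences in $[1,\|\mu\|_1W]$.

If $d_\lambda$ is finite, the choice $\mu=d_\lambda\lambda$ gives the bound $d_\lambda W$. In any case we may take a vertex $\mu$ of $Q$. It solves a non-singular $k\times k$ system with rows in $V$ and right-hand side in $\{0,1\}^k$. Cramer's rule gives $\mu_i\le k!\,W^{k-1}$, so $\|\mu\|_1W\le k\cdot k!\,W^k\le(kW)^k$.
\end{proof}

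\begin{theorem}\label{thm:main}
Let MOEA/D work on a finite set $\Lambda\subseteq U$, and let $\emptyset\ne\Lambda'\subseteq\Lambda$. The expected number of generations until every trade-off in $\Lambda'$ is solved is at most
\[
1+2\e m^2\Bigl(1+\ln\sum_{\lambda\in\Lambda'}2G_\lambda\Bigr).
\]
\end{theorem}
\begin{proof}
Fix $\lambda$, a base $z$ minimizing $\wl$, and $c$ from Lemma~\ref{lem:scale}. Define
\[
\Phi_\lambda(x):=\begin{cases}
c(x)-c(z)&\text{if $x$ is spanning},\\[2pt]
G_\lambda\bigl(1+\frac{n-r(x)}m\bigr)&\text{otherwise}.
\end{cases}
\]
Since $0\le\wl(x)\le m\wmax$, a larger rank means a strictly smaller $f_\lambda$. The only possible exception is a tie $f_\lambda(\emptyset)=f_\lambda(E)$ when $n=1$; if it occurs, we reset $\Phi_\lambda(\emptyset):=\Phi_\lambda(E)$. By Lemma~\ref{lem:scale}, $\Phi_\lambda$ is then a non-decreasing function of $f_\lambda$, so $\Phi_\lambda(P_\lambda)$ is well defined and never increases. As weights are positive, $\Phi_\lambda$ is $0$ on the optimal bases and lies in $[1,2G_\lambda]$ elsewhere.

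Let $\delta:=1/(2\e m^2)$. We claim that the turn of $\lambda$ with parent $x$ lowers $\Phi_\lambda(P_\lambda)$ by at least $\delta\Phi_\lambda(x)$ in expectation.
\begin{itemize}
\item If $x$ is spanning, each member of $\Gamma(x)$ is produced with probability at least $1/(\e m^2)$. By Lemma~\ref{lem:repair}, the expected decrease is at least $\Phi_\lambda(x)/(\e m^2)$.
\item Otherwise, some 1-bit flip raises the rank and lowers the potential by at least $G_\lambda/m\ge\Phi_\lambda(x)/(2m)$. (If $x=\emptyset$ was reset, use instead the flip that produces the singleton $z$ and lowers the potential to $0$.) This flip has probability at least $1/(\e m)$.
\end{itemize}

Now let $X_t$ be the sum of $\Phi_\lambda(P_\lambda)$ over $\lambda\in\Lambda'$ after $t$ generations, and let $K:=\sum_{\lambda\in\Lambda'}2G_\lambda$. Each trade-off has one turn per generation, and the other turns cannot raise its potential. Hence $\mathbb E[X_t]\le K(1-\delta)^t\le K\e^{-\delta t}$. We have $X_t\ge1$ as long as some member of $\Lambda'$ is unsolved, so by Markov's inequality the expected number of generations is
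\[
\sum_{t\ge0}\Pr[X_t\ge1]\ \le\ 1+\int_0^\infty\min\{1,K\e^{-\delta t}\}\,dt\ =\ 1+\frac{1+\ln K}{\delta}.\qedhere
\]
\end{proof}

The initialization and each generation create $|\Lambda|$ search points. Taking $\Lambda'=\Lambda$ and using $G_\lambda\le(kW)^k$, we find that all trade-offs are solved within
\begin{equation}\label{eq:all}
O\bigl(|\Lambda|\,m^2\,(k\log(kW)+\log|\Lambda|)\bigr)
\end{equation}
expected search points, with an absolute constant. This implies \eqref{eq:target}.

\begin{corollary}[{\cite[Theorem~3]{DNNS}}]\label{cor:sum}
For each fixed $k$, MOEA/D solves all members of a finite set $\Lambda$ of rational trade-offs within
\[
O\Bigl(\sum_{\lambda\in\Lambda}m^2\bigl(\log(m-n)+\log\wmax+\log d_\lambda\bigr)\Bigr)
\]
expected search points. If each subproblem's search points are counted only until it is solved, the constant is independent of $k$.
\end{corollary}
\begin{proof}
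A trade-off with $d_\lambda\le D$ is determined by $d_\lambda\lambda\in\{0,\dots,D\}^k$, so there are at most $(2D)^k$ of them. When $\Lambda$ is sorted by denominator, its $i$th member thus satisfies $i\le(2d_\lambda)^k$. Therefore
\[
|\Lambda|\ln(|\Lambda|/\e)\le\ln(|\Lambda|!)\le k\sum_{\lambda\in\Lambda}\ln(2d_\lambda),
\]
and \eqref{eq:all} is $O(km^2\sum_\lambda\log(kWd_\lambda))$, which gives the first claim. For the second, apply Theorem~\ref{thm:main} to each $\Lambda'=\{\lambda\}$, use $G_\lambda\le d_\lambda W$, and add.
\end{proof}

When all search points are counted, the constant has to depend on $k$. Take two elements, each forming a base, with weights $1$ and $2$ in every objective. Let $N=1$ and let $\Lambda$ consist of the $k$ unit vectors. The subproblems are independent, and each is unsolved after $t$ generations with probability at least $\frac34\cdot4^{-t}$. Solving them all takes $\Omega(k\log k)$ expected search points, while the sum in the corollary is $O(k)$.

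\subsection{Expected time to find all extreme points}
Since \eqref{eq:all} involves no denominators, it applies however the sufficient trade-offs are chosen. The next statement implies \cite[Corollaries~4 and~5]{DNNS}, and does not need the assumptions $k\in o(m)$ and $k\in o(\wmax)$ of the latter.

\begin{corollary}\label{cor:extreme}
Let MOEA/D work on any minimal sufficient trade-off set. After $O(m^{2k}\log W)$ expected search points, with a constant independent of $k$, the archive permanently contains a sufficient set of bases, and hence a $k$-approximation. For $k=2$, the bound improves to $O(m^3\sqrt{\min\{n,m-n\}}\,\log W)$.
\end{corollary}
\begin{proof}
In each generation, a solved $\lambda$ passes an unchanged optimal base $x$ to the archive with probability $(1-1/m)^m\ge1/4$. Once all trade-offs are solved, all of them do so within $O(\log|\Lambda|)$ expected further generations, a cost absorbed by \eqref{eq:all}. From then on, $S$ always contains some $y$ with $g(y)\le g(x)$. Then $f_\lambda(y)\le f_\lambda(x)$, so $y$ is also an optimal base, and its image is the point exposed by $\lambda$. Observation~\ref{obs:approx} gives the approximation guarantee.

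It remains to evaluate \eqref{eq:all}, where $|\Lambda|$ is the number of extreme points. Images of bases are integral and differ by at most $W$ in each coordinate, so $|\Lambda|\le(W+1)^k$. Thus \eqref{eq:all} is $O(|\Lambda|m^2k\log(kW))$. Both bounds now follow from Lemma~\ref{lem:count}, since $2^{1-k}k\log(kW)=O(\log W)$.
\end{proof}

\section{Conclusion}
The guarantees of \cite{DNNS} for finding extreme points with MOEA/D follow from one inequality on repair costs and one drift computation. The inequality supplies all the matroid structure that is needed, both for the progress of the search and for counting extreme points. Rescaling the potential shows in addition that the guarantees hold for every minimal sufficient trade-off set, whatever its denominators. As in \cite{DNNS}, that set is assumed to be given to the algorithm.

\end{document}
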